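# Exact limits of deterministic inner–outer iteration for symmetric saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the two block solves of an SOR-like method are themselves done iteratively, the work must be divided between the blocks. We determine the best worst-case convergence factor for a given division, assuming known spectral bounds and unrestricted dimension. Let $\alpha$ and $\beta$ be the Chebyshev factors of the two preconditioned blocks.

Suppose first that $P$ preconditions $A$ and $Q$ preconditions $B^TP^{-1}B$. With an integer average $r$ of pairs of products with $B,B^T$ per product with $A$, the optimal factor over all deterministic matrix–vector algorithms is $(\alpha+\beta^r)/(1+\alpha\beta^r)$. For noninteger averages it is the geometric interpolant of these values.

Suppose instead that $Q$ preconditions $B^TA^{-1}B$. With an integer average $r$ of solves with $P$ per solve with $Q$, the optimal factor over all deterministic subspace algorithms is the positive root of $\rho^2-\beta(1-\alpha^r)\rho-\alpha^r=0$.

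Both lower bounds allow the order of operations to be chosen adaptively. The factors are attained by SSOR-like and SOR-like methods with momentum and inner Chebyshev iteration.

**Keywords:** Saddle-point problems; SOR-like method; Inner–outer iteration; Optimal convergence factor; Lower bound

## 1 Introduction

We study the linear system

$$\mathcal Ax\equiv\begin{pmatrix}A&B\\B^T&0\end{pmatrix}\begin{pmatrix}y\\z\end{pmatrix}=\begin{pmatrix}p\\q\end{pmatrix},\tag{1.1}$$

in which $A\in\mathbb R^{m\times m}$ is symmetric positive definite and $B\in\mathbb R^{m\times n}$ has rank $n$. Its solution is denoted by $x^*=(y^*,z^*)$. Incompressible flow and constrained optimization are typical sources of such systems; see [2].

The SOR-like method of Golub et al. [10] alternates a solve with $A$ and a solve with an approximate Schur complement. Bai et al. [1] introduced a second parameter and found the optimal convergence factor of the resulting GSOR method. Many variants followed, including the four-parameter SOR-like and SSOR-like methods of Wen et al. [19]. For a large family of variants, Huang and Zhou [11] showed that further parameters do not improve the optimal factor.

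These comparisons count outer steps and assume exact block solves. Yet the solves can be expensive. In the experiments of [19], for example, each step involves both $A$ and a matrix $B^T\hat A^{-1}B$ with $\hat A\approx A$. Once a solve is replaced by an inner iteration, the question becomes how fast (1.1) can be solved with a given amount of work on each block. In particular, can variable inner tolerances, reuse of inner Krylov spaces, or some other interlacing of the operations beat a fixed number of inner steps?

Let $P$ and $Q$ be symmetric positive definite, and fix $0<a_1<a_2$ and $0<\mu_1<\mu_2$. We consider the two customary hypotheses

$$a_1P\preceq A\preceq a_2P,\qquad \mu_1Q\preceq B^TP^{-1}B\preceq\mu_2Q,\tag{H1}$$

$$a_1P\preceq A\preceq a_2P,\qquad \mu_1Q\preceq B^TA^{-1}B\preceq\mu_2Q.\tag{H2}$$

Put $\kappa_1=a_2/a_1$, $\kappa_2=\mu_2/\mu_1$, and

$$\alpha=\frac{\sqrt{\kappa_1}-1}{\sqrt{\kappa_1}+1},\qquad \beta=\frac{\sqrt{\kappa_2}-1}{\sqrt{\kappa_2}+1},\qquad s\oplus t=\frac{s+t}{1+st}.$$

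Define

$$\rho_1(r)=\alpha\oplus\beta^r,\qquad \rho_1(r+\theta)=\rho_1(r)^{1-\theta}\rho_1(r+1)^\theta\quad(r=0,1,\dots;\ 0<\theta<1),\tag{1.2}$$

and let $\rho_2(\lambda)$, for $\lambda>0$, be the positive root of

$$\rho^2-\beta(1-\alpha^\lambda)\rho-\alpha^\lambda=0.\tag{1.3}$$

In this paper, we prove two worst-case results for the deterministic algorithms defined in Sect. 2.1, with no bound on the dimension.

- Under (H1), allow $k$ products with $A$ and $2\lambda k$ products with $B$ or $B^T$. For every real $\lambda>0$, the least achievable relative error is $\rho_1(\lambda)^{k+o(k)}$ (Theorem 3.8). Consequently, whatever the prices of the products, a fixed number of inner Chebyshev steps is asymptotically optimal.
- Under (H2), allow a subspace algorithm $k$ solves with $Q$ and $rk$ solves with $P$. For every integer $r\ge1$, the least achievable relative error is $\rho_2(r)^{k+o(k)}$ (Theorem 3.11).

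For a single positive definite system, the optimality of the Chebyshev factor is classical; see Nemirovsky [14], whose resisting-oracle technique we use. Inner–outer iterations were analyzed by Golub and Overton [8] and Elman and Golub [6]. Giladi et al. [7] found that a constant inner tolerance is best among slowly varying tolerances for the inexact Chebyshev method. Those results concern particular methods.

The closest results for general algorithms come from optimization. Under (H1), Salim et al. [16], building on Scaman et al. [17], reduce the error by a fixed factor with $O(\sqrt{\kappa_1})$ gradients and $O(\sqrt{\kappa_1\kappa_2})$ products with $B,B^T$. They show that each count is optimal up to a constant. See [5, 12, 13] for subsequent developments. Separate lower bounds on the two counts cannot detect a trade-off between them. We show that, for linear systems, the two sharp minima cannot be attained together. The least common overhead tends to $\coth1\approx1.313$ as $\kappa_1,\kappa_2\to\infty$.

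Our methods are assembled from known ingredients, credited below. The main contribution is the pair of joint lower bounds.

Section 2 describes the algorithm classes and the methods. Section 3 proves the upper and lower bounds. Section 4 evaluates the formulas in an example, and Sect. 5 records what remains open.

## 2 Methods

### 2.1 Two classes of algorithms

Errors are measured by $\|x\|^2=y^TPy+z^TQz$. Passing to the scaled blocks $P^{-1/2}AP^{-1/2}$ and $P^{-1/2}BQ^{-1/2}$ reduces both hypotheses to the case $P=I$, $Q=I$. Every algorithm knows $p,q$, the dimensions, and $a_1,a_2,\mu_1,\mu_2$.

**Matrix–vector algorithms.** Such an algorithm works on the scaled system and accesses its blocks through products with $A$, $B$, and $B^T$. The next operation, the vector to which it is applied, and the output $\hat x$ are arbitrary deterministic functions of the information received.

Let $E_1(k,\lambda)$ be the infimum, over algorithms using at most $k$ products with $A$ and at most $2\lambda k$ products with $B$ or $B^T$, of

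$$\sup\frac{\|\hat x-x^*\|}{\|x^*\|}.\tag{2.1}$$

The supremum is over all systems of all dimensions that satisfy (H1) and have $x^*\ne0$.

**Subspace algorithms.** Here the preconditioner solves are counted. The algorithm maintains subspaces $Y\subset\mathbb R^m$ and $Z\subset\mathbb R^n$, initially zero, and uses two kinds of steps.

- A *$P$-step* chooses $v\in\operatorname{span}\{p\}+AY+BZ$, computes $y=P^{-1}v$ and $Ay$, and adjoins $y$ to $Y$.
- A *$Q$-step* computes $B^T$ on $Y$, chooses $v\in\operatorname{span}\{q\}+B^TY$, computes $z=Q^{-1}v$ and $Bz$, and adjoins $z$ to $Z$.

All choices, including the order of the steps and the output $\hat x\in Y\times Z$, are arbitrary deterministic functions of the vectors computed so far. This class contains linear and nonlinear inexact Uzawa methods and the usual block-preconditioned Krylov methods, including flexible ones.

Let $E_2(k,\lambda)$ be the infimum of (2.1), now under (H2), over subspace algorithms with at most $k$ $Q$-steps and at most $\lambda k$ $P$-steps.

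### 2.2 The inner and outer iterations

Fix an integer $r\ge1$. For an interval $[l,u]\subset(0,\infty)$, put $\delta=\big((\sqrt u-\sqrt l)/(\sqrt u+\sqrt l)\big)^r$ and define $g_{[l,u]}$ by

$$t\,g_{[l,u]}(t)=1+\delta^2-2\delta\,T_r\!\left(\frac{u+l-2t}{u-l}\right),$$

where $T_r$ is the Chebyshev polynomial. The right side vanishes at $t=0$. Hence $g_{[l,u]}$ is a polynomial of degree $r-1$, and

$$(1-\delta)^2\le t\,g_{[l,u]}(t)\le(1+\delta)^2\qquad(l\le t\le u).\tag{2.2}$$

We use a margin $\varepsilon\ge0$, which serves only to make constants uniform, and write

$$\chi=(1+\varepsilon)\left(\frac{1+\delta}{1-\delta}\right)^2.$$

Each method specifies a sweep $\Phi:(y,z)\mapsto(y^+,z^+)$ and numbers $0<\nu_{\min}<\nu_{\max}$. The sweep is accelerated by the second-order Richardson iteration [9]:

$$x_{k+1}=x_k+\frac{(1+\rho)^2}{\nu_{\max}}\big(\Phi(x_k)-x_k\big)+\rho^2(x_k-x_{k-1}),\qquad \rho=\frac{\sqrt{\nu_{\max}}-\sqrt{\nu_{\min}}}{\sqrt{\nu_{\max}}+\sqrt{\nu_{\min}}}.\tag{2.3}$$

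### 2.3 The accelerated SSOR-like method

Assume (H1). Let $\delta=\beta^r$ and $Q_r^{-1}=g_{[\mu_1,\mu_2]}(Q^{-1}B^TP^{-1}B)Q^{-1}$.

**The accelerated SSOR-like method.** Starting from $x_{-1}=x_0$, apply (2.3) with the sweep

$$\begin{cases}h=y+\omega P^{-1}(p-Ay-Bz),\\ s=\gamma Q_r^{-1}(B^Th-q),\\ z^+=z+\tau s,\\ y^+=h-P^{-1}Bs,\end{cases}$$

where

$$\omega=\frac1{(1+\varepsilon)a_2},\quad \tau=\frac{a_1}{1+\varepsilon},\quad \gamma=\frac1{(1+\varepsilon)(1+\delta)^2},\quad \nu_{\min}=\frac{\omega\tau}{\chi},\quad \nu_{\max}=1.$$

*Remark.* The vector $Bz_k$ can be updated from $Bs$. One step therefore costs one product with $A$ and $r$ products with each of $B$ and $B^T$. Closely related symmetric sweeps, with other weights, are studied in [18, 20].

### 2.4 The accelerated SOR-like method

Assume (H2). Let $\delta=\alpha^r$, $\sigma=\sqrt{\kappa_2}$, and $P_r^{-1}=g_{[a_1,a_2]}(P^{-1}A)P^{-1}$.

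**The accelerated SOR-like method.** Starting from $x_{-1}=x_0$, apply (2.3) with the sweep

$$\begin{cases}y^+=y+\omega P_r^{-1}(p-Ay-Bz),\\ z^+=z+\tau Q^{-1}(B^Ty^+-q),\end{cases}\qquad \omega=\frac{1+\varepsilon}{(1-\delta)^2},\quad \tau=\frac1{\sqrt{\mu_1\mu_2}}.$$

Here $\nu_{\max}$ is the larger zero of $\psi(\nu)=\nu^2-\chi(1+\sigma)\nu+\chi\sigma$, and $\nu_{\min}=\chi/\nu_{\max}$.

*Remark.* One step consists of $r$ $P$-steps and one $Q$-step. The sweep corresponds to the preconditioner of Bramble and Pasciak [3]. Its combination with inner Chebyshev iteration appears in [15].

## 3 Convergence analysis

Throughout this section $P=I$ and $Q=I$. Under either hypothesis, the spectra of $A$, $B^TB$, and $B^TA^{-1}B$ lie in fixed positive intervals. By the block inverse formula, $\|\mathcal A\|$ and $\|\mathcal A^{-1}\|$ are therefore bounded in terms of $a_1,a_2,\mu_1,\mu_2$. The letter $c$ denotes positive constants depending only on these four numbers.

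We begin with two elementary lemmas.

**Lemma 3.1** *For $0<b<1$, the function $t\mapsto\log(b\oplus e^t)$ is increasing and convex on $(-\infty,0]$. Hence $L=-\log\rho_1$ is increasing and concave on $[0,\infty)$, with $L(0)=0$.*

*Proof* The first two derivatives are

$$\frac{(1-b^2)e^t}{(b+e^t)(1+be^t)}\qquad\text{and}\qquad\frac{be^t}{(b+e^t)^2}-\frac{be^t}{(1+be^t)^2}.$$

The second is nonnegative because $b+e^t\le1+be^t$. Now take $b=\alpha$ and $t=r\log\beta$. Linear interpolation at the integers preserves monotonicity and concavity. □

**Lemma 3.2** *Suppose that $\Phi(x)-x=-G(x-x^*)$, where $G$ is self-adjoint in some inner product and has its spectrum in $[\nu_{\min},\nu_{\max}]$. In the associated norm, (2.3) satisfies $\|x_k-x^*\|\le(2k+1)\rho^k\|x_0-x^*\|$.*

*Proof* For an eigenvalue $\nu$, put $t=\big(1+\rho^2-(1+\rho)^2\nu/\nu_{\max}\big)/(2\rho)\in[-1,1]$. After $k$ steps, the corresponding error component is multiplied by $\rho^k(U_k(t)-\rho U_{k-1}(t))$. Here $U_k$ is the Chebyshev polynomial of the second kind, so $|U_k(t)|\le k+1$. □

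### 3.1 Convergence of the two methods

**Lemma 3.3** *Assume (H1) and $\varepsilon>0$. The SSOR-like sweep satisfies the assumptions of Lemma 3.2 in a norm equivalent to the Euclidean norm, uniformly over all systems satisfying (H1).*

*Proof* Let $R=(\gamma Q_r^{-1})^{1/2}$ and $a=\omega\tau$. Replace $A,B,z$ by $\omega A,BR,\omega R^{-1}z$. By (2.2), this change of variables and its inverse are uniformly bounded. With $W=B^TB$, we now have

$$(1+\varepsilon)aI\preceq A\preceq(1+\varepsilon)^{-1}I,\qquad \chi^{-1}I\preceq W\preceq(1+\varepsilon)^{-1}I.\tag{3.1}$$

Put $D=I-A$ and $\Omega=BB^T$. The sweep acts on errors by

$$h=Dy-Bz,\qquad y^+=(I-\Omega)h,\qquad z^+=z+aB^Th,$$

so

$$G=\begin{pmatrix}I-(I-\Omega)D&B(I-W)\\-aB^TD&aW\end{pmatrix}.$$

For $H=\operatorname{diag}(D,-a^{-1}(I-W))$, the product $HG$ is symmetric. Thus $N=H(G-aI)$ and $NG$ are symmetric as well. Multiplying out gives

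$$x^TNx=y^TD(A-aI)y+\|B^TDy+(I-W)z\|^2.$$

By (3.1), this form is uniformly bounded and uniformly positive definite. It supplies the required inner product.

It remains to locate the eigenvalues, which are real. If $Gx=\nu x$ and $x\ne0$, then

$$(I-\Omega)h=(1-\nu)y,\qquad aB^Th=-\nu z.$$

The value $\nu=0$ would give $\mathcal Ax=0$, which is impossible. For $\nu\notin\{0,1\}$, these equations imply $y\ne0$ and

$$Dy=\varphi(\Omega)y,\qquad \varphi(w)=\frac{(1-\nu)(1-aw/\nu)}{1-w}.\tag{3.2}$$

The spectrum of $\Omega$ lies in $\{0\}\cup[1/\chi,1)$. On this set, $\varphi<0$ if $\nu>1$, and $\varphi>1$ if $\nu<0$. Both cases contradict $0\prec D\prec(1-a)I$.

If $0<\nu<a/\chi$, then $\varphi(0)>1-a$ and $\varphi<0$ on $[1/\chi,1)$. Write $y=y_0+y_1$ with $y_0\in\ker\Omega$ and $y_1\in\operatorname{range}\Omega$. Multiplying (3.2) by $(y_0-y_1)^T$ yields

$$0=y_0^T(\varphi(0)I-D)y_0+y_1^T(D-\varphi(\Omega))y_1>0,$$

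a contradiction. Hence $a/\chi\le\nu\le1$. □

The next lemma uses the inner product of [3], and its eigenvalue estimate is of the type proved in [20]. We include the short argument.

**Lemma 3.4** *Assume (H2) and $\varepsilon>0$. The conclusion of Lemma 3.3 holds for the SOR-like sweep, uniformly over all systems satisfying (H2).*

*Proof* Let $R=(\omega P_r^{-1})^{1/2}$, and replace $A,B,y,z$ by $RAR,\sqrt\tau RB,R^{-1}y,z/\sqrt\tau$. Then

$$(1+\varepsilon)I\preceq A\preceq\chi I,\qquad \sigma^{-1}I\preceq B^TA^{-1}B\preceq\sigma I,\qquad G=\begin{pmatrix}A&B\\B^T(A-I)&B^TB\end{pmatrix}.$$

The matrix $G$ is self-adjoint with respect to $\operatorname{diag}(A-I,I)$.

Since $\psi(\chi)<0$, the interval $[\nu_{\min},\nu_{\max}]$ contains $[1,\chi]$. For an eigenvalue $\nu\notin[1,\chi]$, the eigenvector has $z\neq0$, and eliminating $y$ gives

$$\nu\|z\|^2=(\nu-1)z^TB^T(\nu I-A)^{-1}Bz.\tag{3.3}$$

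If $\nu>\chi$, then $(\nu I-A)^{-1}\preceq\frac{\chi}{\nu-\chi}A^{-1}$. Equation (3.3) gives $\psi(\nu)\le0$, so $\nu\le\nu_{\max}$.

If $\nu<1$, then (3.3) shows that $\nu>0$. Hence $(A-\nu I)^{-1}\succeq\frac{\chi}{\chi-\nu}A^{-1}$. Now (3.3) gives $\psi(\chi/\nu)\le0$, so $\nu\ge\nu_{\min}$. □

**Theorem 3.5** *Apply the accelerated SSOR-like method under (H1), or the accelerated SOR-like method under (H2). For $\varepsilon>0$,*

$$\|x_k-x^*\|\le C(2k+1)\rho^k\|x_0-x^*\|,$$

*where $C$ depends only on $r,\varepsilon,a_1,a_2,\mu_1,\mu_2$. As $\varepsilon\to0$, the factor $\rho$ tends to $\rho_1(r)$ for the first method and to $\rho_2(r)$ for the second.*

*Proof* The estimate follows from Lemmas 3.2–3.4. The parameters are continuous in $\varepsilon$, so set $\varepsilon=0$ and put $t=(1-\rho)/(1+\rho)=\sqrt{\nu_{\min}/\nu_{\max}}$.

For the first method, $t=\frac{1-\alpha}{1+\alpha}\cdot\frac{1-\delta}{1+\delta}$. This is equivalent to $\rho=\alpha\oplus\delta$.

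For the second method, $\psi(\sqrt\chi/t)=0$ reads $1+\sigma t^2=\sqrt\chi(1+\sigma)t$. Therefore

$$\delta=\frac{\sqrt\chi-1}{\sqrt\chi+1}=\frac{1-t}{1+t}\cdot\frac{1-\sigma t}{1+\sigma t}=\rho\,\frac{\rho-\beta}{1-\beta\rho},$$

which is (1.3). □

By continuity of eigenvalues, the spectral radii of the two iterations at $\varepsilon=0$ are at most $\rho_1(r)$ and $\rho_2(r)$, respectively.

### 3.2 Optimality under (H1)

Multiplying the two preconditioners by positive constants changes the error norm only by bounded factors. In both lower bounds we may therefore assume

$$[a_1,a_2]=\left[\frac{1-\alpha}{1+\alpha},\frac{1+\alpha}{1-\alpha}\right],\qquad[\mu_1,\mu_2]=\big[(1-\beta)^2,(1+\beta)^2\big].\tag{3.4}$$

In the construction below, each pair of products with $B^T$ and $B$ uncovers one link of a chain. Whenever the algorithm calls $A$, we define $A$ on the links uncovered since the previous call. There it turns the solution through the largest angle permitted by the Kantorovich inequality. The next lemma gives the solution on one such segment.

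**Lemma 3.6** *Let $r\ge1$ be an integer and $|t|<1$. There are numbers $\zeta_0=1,\zeta_1,\dots,\zeta_r=t\oplus\beta^r$ such that the vectors $u,v\in\mathbb R^r$ with entries*

$$u_i=\zeta_i-\beta\zeta_{i-1},\qquad v_i=\zeta_{i-1}-\beta\zeta_i\tag{3.5}$$

*satisfy $\|u\|=|t|\,\|v\|$ and $\|v\|^2\ge(1-\beta^2)(1-\zeta_r^2)$.*

*Proof* Put $\delta=\beta^r$. Determine the $\zeta_i$ recursively by prescribing

$$u_i=\frac{t(1-\beta^2)}{1+t\delta}\,\beta^{r-i}.$$

Then

$$\zeta_r=\delta+\sum_{i=1}^r\beta^{r-i}u_i=t\oplus\delta,\qquad \|u\|^2=t^2\,\frac{(1-\beta^2)(1-\delta^2)}{(1+t\delta)^2}.$$

Summing the identities $v_i^2-u_i^2=(1-\beta^2)(\zeta_{i-1}^2-\zeta_i^2)$ gives

$$\|v\|^2-\|u\|^2=(1-\beta^2)(1-\zeta_r^2)=(1-t^2)\frac{(1-\beta^2)(1-\delta^2)}{(1+t\delta)^2}.$$

Both assertions follow. □

**Lemma 3.7** *Consider a matrix–vector algorithm whose total number of products is bounded independently of the system. There is a system satisfying (H1) with the following property. If the algorithm uses $N_A$ products with $A$ and $N_B$ products with $B$ or $B^T$ on it, then*

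$$\|\hat y-y^*\|\ge c\,\|x^*\|\prod_{j=1}^{N_A}\rho_1(r_j)$$

*for some integers $r_j\ge0$ with $\sum_jr_j\le N_B/2$.*

*Proof* Let $J$ bound the total number of products. Choose $\ell\ge1$ with $\beta^\ell\le\alpha$, and take $n=2J+\ell$ and $m=3n+3$.

*Step 1: a family of systems.* Choose orthonormal vectors $e_i,e_i'\in\mathbb R^m$ for $0\le i\le M$, and orthonormal vectors $g_i\in\mathbb R^n$ for $0\le i<M$. We call them chain vectors. Define

$$Bg_i=\frac{e_i+e_{i+1}'}{\sqrt2}-\beta\,\frac{e_{i+1}+e_i'}{\sqrt2}.\tag{3.6}$$

On $\operatorname{span}\{g_i\}$, this is an isometry minus $\beta$ times an isometry. On the orthogonal complement, let $B$ be an isometry whose range is orthogonal to all $e_i,e_i'$. The singular values of $B$ then lie in $[1-\beta,1+\beta]$.

Divide $\{1,\dots,M\}$ into consecutive segments, the last of which has length $\ell$. Starting from $\zeta_{-1}=0$ and $\zeta_0=1$, extend $\zeta$ across each segment by a multiple of the sequence in Lemma 3.6. Use $t=\alpha$ on every segment but the last. On the last use $t=-\beta^\ell$, so that $\zeta_M=0$. With $u_i,v_i$ defined by (3.5) for $0\le i\le M$, set

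$$z^*=\sum_{i=0}^{M-1}\zeta_ig_i,\qquad y^*=\frac1{\sqrt2}\sum_{i=0}^M(u_ie_i-v_ie_i').$$

By (3.6),

$$Bz^*=\frac1{\sqrt2}\sum_{i=0}^M(u_ie_i+v_ie_i').$$

Also $B^Ty^*=0$, because $u_i-\beta u_{i+1}=v_{i+1}-\beta v_i$.

For each segment, let $\bar u$ and $\bar v$ be the unit vectors along $\sum u_ie_i$ and $\sum v_ie_i'$, where the sums run over that segment. In the basis $\bar u,\bar v$, define $A$ by

$$\frac1{1-t^2}\begin{pmatrix}1+t^2&2|t|\\2|t|&1+t^2\end{pmatrix}.\tag{3.7}$$

Let $A=I$ on the orthogonal complement of these planes. The eigenvalues of (3.7) are $(1\pm|t|)/(1\mp|t|)$, and $|t|\le\alpha$. Thus (H1) holds.

The matrix (3.7) sends $(|t|,-1)^T$ to $-(|t|,1)^T$. Since $\|u\|=|t|\|v\|$, the vector $Ay^*+Bz^*$ vanishes on every segment. Only the index $0$ remains. Hence $(y^*,z^*)$ solves (1.1) with

$$p=\sqrt2\,e_0,\qquad q=0.$$

These data do not depend on $M$ or on the segments.

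*Step 2: answering the queries.* We fix the vectors and segments while the algorithm runs. Each newly fixed vector is a unit vector orthogonal to those already fixed in its space. A counter $s$ records that $e_i,e_i'$ are fixed for $i\le s$ and $g_i$ is fixed for $i<s$. The vector $g_s$ may or may not be fixed. Initially $s=0$.

If a query has a nonzero component orthogonal to all fixed vectors, we first fix the direction of that component as an auxiliary vector, outside the chain. For such a vector $w\in\mathbb R^m$, set $Aw=w$ and $B^Tw=0$. For such a vector $g\in\mathbb R^n$, fix a new $w\in\mathbb R^m$ and set $Bg=w$, $B^Tw=g$, $Aw=w$. Then proceed as follows.

- For a product with $B^T$, fix $g_s$ if it is not yet fixed.
- For a product with $B$, if $g_s$ is fixed, fix $e_{s+1},e_{s+1}'$ and increase $s$ by one.
- For the $j$th product with $A$, form a segment from the indices in $\{1,\dots,s\}$ that are not yet in a segment. Let $r_j\ge0$ be its length. An empty segment changes nothing.

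In the first two cases, (3.6) and the auxiliary assignments determine the answer. In the third case, $A$ is now determined on the span of all fixed vectors in $\mathbb R^m$ and leaves that span invariant. Every increase of $s$ requires both a product with $B^T$ and a product with $B$. Therefore $\sum_jr_j\le s\le N_B/2$.

*Step 3: the output.* When the algorithm stops, fix any new component of $\hat y$ as an auxiliary vector. Form one more segment from the unassigned indices up to $s$, and let $r'\ge0$ be its length. Append the last segment, so that $M=s+\ell$, and complete $A$ and $B$ as in Step 1.

The dimensions suffice. In $\mathbb R^n$ we have fixed at most $M+J\le n$ vectors. In $\mathbb R^m$ we need at most $2(M+1)+(n-M)+J+1\le m$. The completed system agrees with every answer given.

The output $\hat y$ is orthogonal to the vectors $e_i,e_i'$ of the last segment. By Lemma 3.6,

$$\|\hat y-y^*\|\ge\zeta_s\sqrt{\frac{1-\beta^2}2},\qquad \zeta_s=\rho_1(r')\prod_{j=1}^{N_A}\rho_1(r_j).$$

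Finally, $\rho_1(r')\ge\alpha$ and $\|x^*\|\le\sqrt2\|\mathcal A^{-1}\|$. □

*Remark.* At each call to $A$, the query lies in an invariant subspace on which $A$ is already determined. The lemma therefore remains true if a call may return $f(A)y$ for any function $f$. In particular, exact or shifted solves with $A$ do not improve the bound.

**Theorem 3.8** *For every real $\lambda>0$,*

$$E_1(k,\lambda)\ge c\,\rho_1(\lambda)^k\quad(k\ge1),\qquad \lim_{k\to\infty}E_1(k,\lambda)^{1/k}=\rho_1(\lambda).$$

*Proof* In Lemma 3.7, append zeros to obtain exactly $k$ integers $r_j$. Their sum is at most $\lambda k$. Lemma 3.1 gives $\sum_jL(r_j)\le kL(\lambda)$, which proves the lower bound.

For the upper bound, write $\lambda=r+\theta$ with integer $r$ and $0\le\theta<1$. Starting from zero, take $\lfloor\theta k\rfloor$ accelerated SSOR-like steps with inner parameter $r+1$. If $r\ge1$, restart from the result and take the remaining $k-\lfloor\theta k\rfloor$ steps with inner parameter $r$. This respects both budgets. Apply Theorem 3.5, let $k\to\infty$, and then let $\varepsilon\to0$. □

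**Corollary 3.9** *Consider matrix–vector algorithms that guarantee relative error at most $e^{-T}$ under (H1), and let $T\to\infty$.*

(i) *Suppose a product with $A$ costs $w_A>0$ and a product with $B$ or $B^T$ costs $w_B/2>0$. The least worst-case total cost is $(C_*+o(1))T$, where*

$$C_*=\min_{r=1,2,\dots}\frac{w_A+rw_B}{L(r)}.$$

*It is attained by the accelerated SSOR-like method with a fixed minimizing $r$ and a margin tending to zero.*

(ii) *For $n_A,n_B>0$, budgets of $(n_A+o(1))T$ products with $A$ and $2(n_B+o(1))T$ products with $B$ or $B^T$ can be met if and only if $n_AL(n_B/n_A)\ge1$.*

(iii) *The separate infima of $n_A$ and $n_B$ are $1/\log(1/\alpha)$ and $1/L(1)$. The least common multiplier that makes these two values feasible together is*

$$\Theta=\frac{\log(1/\alpha)}{L(\lambda_*)}>1,\qquad\text{where }\lambda_*=\frac{\log(1/\alpha)}{L(1)}.$$

*Moreover, $\Theta\to\coth1$ as $\kappa_1,\kappa_2\to\infty$.*

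*Proof* For (i), note that $L(r_j)\le(w_A+r_jw_B)/C_*$ for every integer $r_j\ge0$. By Lemma 3.7, an algorithm of cost at most $\Gamma$ has worst-case relative error at least $c\,e^{-\Gamma/C_*}$. Theorem 3.5 gives the matching upper bound when $\varepsilon\to0$ sufficiently slowly.

Part (ii) follows from Theorem 3.8 and the continuity of $L$.

For (iii), $L(\lambda)$ increases to $\log(1/\alpha)$ without reaching it. Also $L(\lambda)\le\lambda L(1)$, with equality for $\lambda\le1$. Together with (ii), these facts give the two infima and the formula for $\Theta$. For integers $r$,

$$L(r)=2\operatorname{artanh}\!\Big(\kappa_1^{-1/2}\tanh\big(r\operatorname{artanh}\kappa_2^{-1/2}\big)\Big),\qquad \log(1/\alpha)=2\operatorname{artanh}\kappa_1^{-1/2}.$$

Thus $\lambda_*/\sqrt{\kappa_2}\to1$. Evaluating $L$ at $\lfloor\lambda_*\rfloor$ and $\lceil\lambda_*\rceil$ shows that $1/\Theta\to\tanh1$. □

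### 3.3 Optimality under (H2)

We now follow the two block residuals separately. In the construction, every $P$-step multiplies the area in a certain plane by $\alpha$. The algorithm can influence how this contraction is shared between the residuals, but cannot increase it. The use of successive plane rotations is borrowed from the cascade description of lossless systems in Schur analysis; see [4].

**Lemma 3.10** *Suppose a subspace algorithm makes exactly $N$ $P$-steps and $K$ $Q$-steps, ending with a $Q$-step. There are a system satisfying (H2), with $\|p\|=\|q\|=1$, and numbers $\xi_j,\eta_j\in(0,1]$ such that $\prod_{j=1}^K\xi_j\eta_j=\alpha^N$ and*

$$\|p-A\hat y-B\hat z\|\ge\sqrt{a_1}\prod_{j=1}^K\eta_j,\qquad \|q-B^T\hat y\|\ge\sqrt{1-\beta^2}\prod_{j=1}^K(\beta\oplus\xi_j).\tag{3.8}$$

*Proof* Let $f_0,h_0,w_1,\dots,w_N,o_1,\dots,o_K$ be an orthonormal basis of $\mathbb R^m$, and let $n=K+1$. Set $p=h_0$ and $q=(1,0,\dots,0)^T$. The columns of $B$ will be $b_0=f_0,b_1,\dots,b_K$. The vectors $o_j$ only pad the dimension, and we set $Ao_j=o_j$. Put

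$$H_i=\operatorname{span}\{f_0,h_0,w_1,\dots,w_i\}.$$

*Step 1: the $P$-steps.* After $i$ $P$-steps we maintain an orthogonal decomposition $H_i=V_i\oplus F_i$ with $\dim F_i=2$, such that

$$Y\subset V_i,\qquad \operatorname{span}\{p\}+AY+BZ\subset H_i.\tag{3.9}$$

Initially $V_0=\{0\}$ and $F_0=H_0$.

The vector chosen at the $i$th $P$-step lies in $H_{i-1}$. Let $e_i\in F_{i-1}$ be a unit vector along its $F_{i-1}$-component, chosen arbitrarily if that component is zero. Define

$$V_i=V_{i-1}\oplus\operatorname{span}\{e_i\},\qquad F_i=(F_{i-1}\cap e_i^\perp)\oplus\operatorname{span}\{w_i\},$$

$$c_i=\frac{e_i-\alpha w_i}{\sqrt{1-\alpha^2}},\qquad d_i=\frac{w_i-\alpha e_i}{\sqrt{1-\alpha^2}}.$$

Let $\Pi_i$ be the Euclidean orthogonal projector onto $F_i$. Then

$$c_ic_i^T-d_id_i^T=e_ie_i^T-w_iw_i^T=\Pi_{i-1}-\Pi_i.$$

Consequently the following definition of $A$ on $H_N$ does not depend on $i$:

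$$A=\sum_{l\le i}c_lc_l^T+\Pi_i+\sum_{l>i}d_ld_l^T.\tag{3.10}$$

For $y\in V_i$ it gives

$$Ay=\sum_{l\le i}(c_l^Ty)c_l\in H_i.\tag{3.11}$$

Thus the answer to a $P$-step does not depend on later choices, and (3.9) is preserved.

To check the spectrum, put $\Delta=\Pi_0+\Pi_N$ and $X=\sum_l(e_lw_l^T+w_le_l^T)$. On $H_N$ we have $\sum_le_le_l^T=I-\Pi_N$ and $\sum_lw_lw_l^T=I-\Pi_0$. Hence

$$(1-\alpha^2)A=(1+\alpha^2)I-\alpha^2\Delta-\alpha X,\qquad \pm X\preceq2I-\Delta.$$

Since $\alpha^2\le\alpha$, it follows that $(1-\alpha)^2I\preceq(1-\alpha^2)A\preceq(1+\alpha)^2I$, as (3.4) requires.

*Step 2: contraction of area.* Write $\langle x,x'\rangle=x^TA^{-1}x'$. Formula (3.10) expresses $A$ on $H_N$ as a sum of $N+2=\dim H_N$ rank-one matrices. Therefore $c_1,\dots,c_i$, any Euclidean orthonormal basis of $F_i$, and $d_{i+1},\dots,d_N$ together form an orthonormal basis for $\langle\cdot,\cdot\rangle$. In particular, this inner product is already determined on $H_i$ after $i$ $P$-steps, and it agrees with the Euclidean one on $F_i$.

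Consider the $\langle\cdot,\cdot\rangle$-orthogonal projection from $F_{i-1}$ to $F_i$. It fixes $F_{i-1}\cap e_i^\perp$ and sends $e_i=\alpha w_i+\sqrt{1-\alpha^2}\,c_i$ to $\alpha w_i$. Its determinant in orthonormal bases thus has modulus $\alpha$.

For $i'\le i$, the projection from $F_{i'}$ to $F_i$ is the composition of these maps, because each $c_l$ with $l\le i$ is $\langle\cdot,\cdot\rangle$-orthogonal to $F_i$. Its determinant has modulus $\alpha^{i-i'}$.

*Step 3: the $Q$-steps.* Suppose the $j$th $Q$-step occurs after $i_j$ $P$-steps, and set $i_0=0$. Let $T_j:F_{i_{j-1}}\to F_{i_j}$ be the projection just described. It is an invertible contraction. We can therefore choose an orthonormal basis $f_j,h_j$ of $F_{i_j}$ with

$$T_jf_{j-1}=\xi_jf_j,\qquad T_jh_{j-1}\in\eta_jh_j+\operatorname{span}\{f_j\},\qquad \xi_j,\eta_j\in(0,1].\tag{3.12}$$

Taking determinants gives $\xi_j\eta_j=\alpha^{i_j-i_{j-1}}$. Since $i_K=N$, we obtain $\prod_j\xi_j\eta_j=\alpha^N$.

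If $\xi_j<1$, write

$$f_{j-1}=\xi_jf_j+\sqrt{1-\xi_j^2}\;u_j,\tag{3.13}$$

where $u_j\in\operatorname{span}\{c_l:i_{j-1}<l\le i_j\}$ and $\langle u_j,u_j\rangle=1$. If $\xi_j=1$, then $f_j=f_{j-1}$, and (3.13) holds with $u_j=o_j$. In both cases define

$$v_j=\xi_ju_j-\sqrt{1-\xi_j^2}\;f_j,\qquad b_j=v_j+\beta u_j.\tag{3.14}$$

Every later column $b_l$, $l>j$, is Euclidean orthogonal to $V_{i_j}$. Hence $B^T$ is determined on $Y$ at the $j$th $Q$-step. Moreover, vectors in $Z$ are supported on the indices $0,\dots,j$ and vanish at every index $l\geq1$ with $\xi_l=1$. So $B$ is determined on $Z$ and $BZ\subset H_{i_j}$. The step can be answered, and (3.9) is preserved.

The vectors $u_1,\dots,u_K,f_K$ are orthonormal for $\langle\cdot,\cdot\rangle$. Equations (3.13) and (3.14) are orthogonal changes of basis from $(u_j,f_j)$ to $(f_{j-1},v_j)$. Applying them for $j=K,\dots,1$ shows that $f_0,v_1,\dots,v_K$ is an orthonormal basis of the same space. Since

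$$B=(f_0,v_1,\dots,v_K)+\beta\,(0,u_1,\dots,u_K),$$

the triangle inequality gives $(1-\beta)^2I\preceq B^TA^{-1}B\preceq(1+\beta)^2I$. Thus (H2) holds.

*Step 4: the residuals.* By (3.11), $A\hat y\in\operatorname{span}\{c_1,\dots,c_N\}$. Also $B\hat z\in\operatorname{span}\{u_1,\dots,u_K,f_K\}$. Both vectors are $\langle\cdot,\cdot\rangle$-orthogonal to $h_K$. By (3.12),

$$\langle p-A\hat y-B\hat z,h_K\rangle=\langle h_0,h_K\rangle=\prod_{j=1}^K\eta_j.$$

Since $\langle h_K,h_K\rangle=1$ and $A\succeq a_1I$, the first bound in (3.8) follows.

For the second bound, put $s=q-B^T\hat y$ and $\theta_j=\beta\oplus\xi_j$. Equations (3.13) and (3.14) yield

$$\sqrt{1-\xi_j^2}\;b_j=(\xi_j+\beta)f_{j-1}-(1+\beta\xi_j)f_j.$$

Using $1-\theta_j^2=(1-\beta^2)(1-\xi_j^2)/(1+\beta\xi_j)^2$, we obtain

$$f_j^T\hat y=\theta_jf_{j-1}^T\hat y+\sqrt{\frac{1-\theta_j^2}{1-\beta^2}}\;s_j.$$

Here $f_0^T\hat y=1-s_0$, while $f_K^T\hat y=0$ because $\hat y\in V_N$. Let $\pi_j=\prod_{l>j}\theta_l$. Solving the recurrence gives

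$$\pi_0=\pi_0s_0-\frac1{\sqrt{1-\beta^2}}\sum_{j=1}^K\pi_j\sqrt{1-\theta_j^2}\;s_j.$$

The sum $\pi_0^2+\sum_{j\ge1}\pi_j^2(1-\theta_j^2)$ telescopes to $1$. The Cauchy–Schwarz inequality now gives $\pi_0\le\|s\|/\sqrt{1-\beta^2}$. □

**Theorem 3.11** *For every real $\lambda>0$ and every $k\ge1$, we have $E_2(k,\lambda)\ge c\,\rho_2(\lambda)^k$. For every integer $r\ge1$,*

$$\lim_{k\to\infty}E_2(k,r)^{1/k}=\rho_2(r).$$

*Proof* Append unused steps so that Lemma 3.10 applies with $N=\lfloor\lambda k\rfloor$ and $K=k+1$. Let $\xi$ be the geometric mean of the $\xi_j$. Lemma 3.1 and $N\le\lambda K$ give

$$\prod_j(\beta\oplus\xi_j)\ge(\beta\oplus\xi)^K,\qquad \prod_j\eta_j\ge(\alpha^\lambda/\xi)^K.$$

Put $\rho=\rho_2(\lambda)\in(\beta,1)$ and $\xi_*=\alpha^\lambda/\rho$. Equation (1.3) says that $\xi_*=(\rho-\beta)/(1-\beta\rho)$, that is, $\beta\oplus\xi_*=\rho$.

If $\xi\ge\xi_*$, the first product is at least $\rho^K$. Otherwise the second one is. The residual therefore has norm at least $c\rho^K\ge c\beta\rho^k$. The uniform bounds on $\mathcal A$ and $\mathcal A^{-1}$ convert this into the stated bound on the relative error.

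For integer $r$, the accelerated SOR-like method started from zero is a subspace algorithm within the budget. Theorem 3.5 gives the matching upper bound. □

## 4 Numerical example

The values in this section are evaluations of (1.2) and (1.3), not measurements.

**Example 4.1** Let $\kappa_1=\kappa_2=9$, so that $\alpha=\beta=1/2$. Table 1 lists the optimal factors. Its last row is the cost in Corollary 3.9(i) for $w_A=w_B=1$.

**Table 1** Optimal convergence factors for Example 4.1

| $r$ | 1 | 2 | 3 | 4 | $r\to\infty$ |
|---|---|---|---|---|---|
| $\rho_1(r)$ | 0.800 | 0.667 | 0.588 | 0.545 | 0.5 |
| $\rho_2(r)$ | 0.843 | 0.722 | 0.635 | 0.577 | 0.5 |
| $(1+r)/L(r)$ | 8.96 | 7.40 | 7.54 | 8.25 | $\infty$ |

For $r\ge5$, the last quantity exceeds $6/\log2>8.6$. Thus, under (H1) and at these prices, the accelerated SSOR-like method with $r=2$ has the least asymptotic worst-case cost of all deterministic matrix–vector algorithms. The limit $\rho_2(r)\to\beta$ is the optimal GSOR factor of [1], which assumes exact solves with $A$.

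## 5 Concluding remark

Under (H1), we have determined the whole asymptotic trade-off between the two kinds of products for deterministic algorithms. Under (H2), we have determined the trade-off between the two preconditioner solves for deterministic subspace algorithms at every integer ratio. At integer ratios, a fixed inner Chebyshev iteration inside an accelerated SSOR-like or SOR-like sweep is optimal.

Two questions remain open. For noninteger $\lambda$ under (H2), we have the lower bound $\rho_2(\lambda)$ but no matching method. Also, both lower-bound constructions react to the choices of the algorithm, so they do not settle whether randomization can improve the factors.
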